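# Bounds on the number of disjunctive cutting planes for bounded general mixed-integer linear programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Owen and Mehrotra proved that finitely many cuts from the disjunctions "$x_j\le\beta$ or $x_j\ge\beta+1$" solve a bounded mixed-integer linear program to accuracy $\varepsilon$. We study how many are needed. Suppose that there are $p$ integer variables with range $[0,M]$, and let $H$ be an exact penalty constant for rounding them. For $\varepsilon\le1$ we give an algorithm that needs no vertex enumeration and stops after $2^{O(p)}M^{p+1}H/\varepsilon$ cuts. For $p,M\ge2$ and $\varepsilon\le2^{-14}M^{-2p}H$ we show that, in the worst case, no choice of such cuts improves on this by more than a factor $2^{O(p)}$. For large $p$ some restriction on $\varepsilon$ is necessary: for every feasible problem and $\varepsilon\le H$ there exists a sequence of at most $C_p(MH/\varepsilon)^{5\lceil\log_2p\rceil+3}$ cuts that brings the LP bound within $\varepsilon$ of the optimum, where $C_p$ depends only on $p$.

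**Key words.** mixed integer programming – disjunctive cuts – worst-case complexity

## 1. Introduction

Cuts from disjunctions on a single variable are the simplest cuts of disjunctive programming [1]. Balas, Ceria and Cornuéjols [2] showed that they solve mixed binary programs finitely. For general-integer variables the basic result is that of Owen and Mehrotra [17, Theorem 4]. Their algorithm separates every fractional $\gamma$-optimal vertex of the current relaxation. On a bounded problem it finds an $\varepsilon$-optimal solution, or detects infeasibility, in finitely many iterations. The proof is by compactness and does not bound the number of cuts.

Later work has mostly used stronger disjunctions. Split closures need not reach the mixed-integer hull finitely [8], but they converge to it for rational polyhedra [10]. Disjunctions with many terms give the exact finite algorithms of Jörg [15], of Chen, Küçükyavuz and Sen [7], and of Dash et al. [9]. Bhardwaj and Narayanan obtained a polynomial bound on the split rank of pure-integer polyhedra [6]. For fixed integer dimension they also bounded the number of split cuts needed for an integral objective on the integer variables [5]. For variable disjunctions, Basu, Conforti, Di Summa and Jiang [3] showed that the exact bound may be unattainable in two variables. They also showed that in three variables the number of cuts can be exponential in the input length.

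This paper keeps the disjunctions of [17] and counts individual cuts. Sect. 2 introduces the parameters: the number $p$ of integer variables, their range $M$, and a sensitivity constant $H$. In Sect. 3 we show that, for feasible problems and $\varepsilon\le H$, some sequence of $C_p(MH/\varepsilon)^{5\lceil\log_2p\rceil+3}$ cuts attains accuracy $\varepsilon$. The exponent is logarithmic in $p$, whereas branching on the same disjunctions can require $(M/2)^{p-1}$ leaves at $\varepsilon=H/4$. In Sect. 4 we determine the worst case at high accuracy. For $p,M\ge2$ and $\varepsilon\le2^{-14}M^{-2p}H$, an example requires $2^{-11p}M^{p+1}H/\varepsilon$ cuts. For $\varepsilon\le1$, a new algorithm uses at most $136p^24^pM^{p+1}H/\varepsilon$ cuts on every bounded problem. Its cuts can be confined to $\gamma$-optimal points at an additive cost independent of $\varepsilon$.

Several of our tools have precedents. Making progress by raising the tangents of a convex function is the method used in [6] to count split rounds. Merging inequalities one coordinate at a time is sequential convexification [1,2]. Recursive halving of a sum is familiar from proof complexity [4]. Lemma 4 is a quantitative form of the covering of lattice-free sets by split sets [9], which rests on Lenstra's recursion [16]. Our example is a general-integer version of Jeroslow's [13]. Its analysis adapts an energy argument of Paterson et al. [18] and of Florescu, Peres and Rácz [11].

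## 2. Variable disjunctions

We study the problem

$$\text{minimize } c^Tx\quad\text{subject to } x\in F=\{x\in K\mid x_I\in\mathbb Z^p\},\tag{MILP}$$

where $K\subseteq\mathbb R^n$ is a nonempty polytope, $p\ge1$, and $x_I=(x_1,\dots,x_p)$. We assume that $x_I\in Q=[0,M]^p$ for all $x\in K$, with $M$ a positive integer. The optimal value is $z^*$, and $e_j$ is the $j$-th unit vector.

For a polytope $S$, an index $j\le p$ and $\beta\in\mathbb Z$, let

$$\mathcal P^j_\beta(S)=\operatorname{conv}\{x\in S\mid x_j\le\beta\text{ or }x_j\ge\beta+1\}.$$

A *cut* for $S$ always means a linear inequality valid for some $\mathcal P^j_\beta(S)$. Equivalently, the points of $S$ that violate it lie in one open strip $\beta<x_j<\beta+1$. In a *sequence of cuts*, each $S^i$ is obtained by adding to $S^{i-1}$ one cut for $S^{i-1}$. For a feasible problem, $N(\varepsilon)$ is the length of a shortest sequence that starts at $K$ and ends at a polytope on which $c^Tx\ge z^*-\varepsilon$.

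Following [17], a point $x$ of the current relaxation $S$ is *$\gamma$-optimal* if $c^Tx\le\min_Sc^Tx+\gamma$. An algorithm has found an *$\varepsilon$-optimal solution* when it holds $\hat x\in F$ with $c^T\hat x-\min_Sc^Tx<\varepsilon$. Every algorithm that builds $S$ from cuts, including that of [17], needs at least $N(\varepsilon)$ of them to pass this test.

For $y\in Q\cap\mathbb Z^p$ let $v(y)=\min\{c^Tx\mid x\in K,\ x_I=y\}$, with $\min\emptyset=+\infty$. Put $\bar U=1+\max_Kc^Tx$. We define $H$ as the least nonnegative number such that

$$\min\{v(y),\bar U\}\le c^Tx+H\|x_I-y\|_1\qquad\text{for all }x\in K,\ y\in Q\cap\mathbb Z^p.\tag{1}$$

Such a number exists. For fixed $y$, divide $K$ into polytopes according to the signs of the $x_j-y_j$. On each of them (1) is linear, so it need only be checked at the vertices. It holds at vertices with $x_I=y$, and it holds at the others when $H$ is large. Our algorithm does not need to know $H$.

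Both upper bounds use the following functions to tilt the objective. Given *breakpoints* $a_1\le\dots\le a_{2m}$, set $a_0=-\infty$ and $a_{2m+1}=+\infty$, and define

$$\psi(\xi)=\sum_{r=1}^{2m}(\xi-a_r)^+,\qquad \ell_s(\xi)=\sum_{r=1}^{s}(\xi-a_r)\quad(s=0,\dots,2m).$$

**Lemma 1.** *(a) We have $\psi(\xi)-\ell_s(\xi)\ge\operatorname{dist}(\xi,[a_s,a_{s+1}])$, and $\psi=\ell_s$ on $[a_s,a_{s+1}]$. In particular, $\psi=\max_s\ell_s$.*

*(b) Let $s$ be odd. Then $\ell_s(\xi)\le\ell_{s-1}(\xi)$ for $\xi\le a_s$, and $\ell_s(\xi)\le\ell_{s+1}(\xi)$ for $\xi\ge a_{s+1}$.*

*Proof.* Part (a) follows from $\psi(\xi)-\ell_s(\xi)=\sum_{r\le s}(a_r-\xi)^++\sum_{r>s}(\xi-a_r)^+$. Part (b) follows from $\ell_r(\xi)-\ell_{r-1}(\xi)=\xi-a_r$. □

## 3. Convexification at moderate accuracy

The goal of this section is Theorem 1, which bounds $N(\varepsilon)$ by a polynomial in $MH/\varepsilon$ of degree logarithmic in $p$. We first show that variable disjunctions can imitate a slightly narrowed split disjunction. We then cover the points to be removed by narrowed split strips, whose number depends only on $p$.

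For $X\subseteq\mathbb R^p$, let $\kappa(X)$ be the least $N$ (possibly $\infty$) with the following property. Suppose that $S\subseteq K$ is a polytope and $f$ is an affine function, that $f\ge-1$ on $S$, and that $x_I\in X$ whenever $x\in S$ and $f(x)<0$. Then some sequence of at most $N$ cuts starting at $S$ enforces $f\ge-1/2$.

Applying the definition to $f,2f,4f,\dots$ shows that $t\kappa(X)$ cuts enforce $f\ge-2^{-t}$. If $X$ lies in a strip $\beta<x_j<\beta+1$, then $f\ge0$ is itself a cut, so $\kappa(X)\le1$.

### 3.1. Removing a single strip

**Lemma 2.** *Let $k,m\ge1$ and $0<\theta\le R$, and let $\pi^1,\dots,\pi^k\in\mathbb R^p$ satisfy $M\|\pi^i\|_1\le R$. For each $i$ let $\mathcal J_i$ be a family of at most $m$ disjoint bounded open intervals, with $\kappa(\{y\mid\pi^i\cdot y\in J\})\le\kappa_0$ for all $J\in\mathcal J_i$. Suppose that for each $y\in X\cap Q$ there are $i$ and $J\in\mathcal J_i$ with $(\pi^i\cdot y-\theta,\ \pi^i\cdot y+\theta)\subseteq J$. Then*

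$$\kappa(X)\le 7km\,(4m+2)^k\,\frac R\theta\,\kappa_0 .$$

*Proof.* Define $\psi_i$ and $\ell_{i,s}$ by taking the endpoints of the intervals in $\mathcal J_i$ as breakpoints. The members of $\mathcal J_i$ are then the intervals $(a_s,a_{s+1})$ with $s$ odd. The function $\Psi(y)=\sum_i\psi_i(\pi^i\cdot y)$ varies by at most $2kmR$ on $Q$. Let $\Psi^*$ be its maximum on $Q$, and let $\mu=1/(8kmR)$.

Take $S$ and $f$ as in the definition of $\kappa(X)$. For each index vector $s=(s_1,\dots,s_k)$ put

$$f_s(x)=f(x)+\mu\Big(\Psi^*-\sum_i\ell_{i,s_i}(\pi^i\cdot x_I)\Big).$$

Let $g=\min_sf_s$, so that $g(x)=f(x)+\mu(\Psi^*-\Psi(x_I))$. On $S$ we have $f\le g\le f+1/4$. Thus $g\ge-1$ initially, and it suffices to enforce $g\ge-1/4$.

Suppose that $g\ge\tau$ on the current polytope, where $\tau<-1/4$. We treat the vectors $s$ in increasing order of their number $\nu$ of odd entries, and enforce

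$$f_s\ge\tau+2^{-\nu}\mu\theta.\tag{2}$$

For $\nu=0$ no cuts are needed. If $f(x)\ge0$, then $f_s(x)\ge0\ge\tau+\mu\theta$. If $f(x)<0$, then $x_I\in X$. So for some $i$ the value $\pi^i\cdot x_I$ has distance at least $\theta$ from every even-indexed interval between the breakpoints of $\mathcal J_i$. Lemma 1(a) then gives $f_s(x)\ge g(x)+\mu\theta$.

For $\nu\ge1$, choose $i$ with $s_i$ odd, and let $J\in\mathcal J_i$ be the corresponding interval. Put $\sigma=2^{1-\nu}\mu\theta$ and $f'=(f_s-\tau-\sigma)/\sigma$. Since $f_s\ge g\ge\tau$, we have $f'\ge-1$. If $\pi^i\cdot x_I\notin J$, then Lemma 1(b) and the inequalities already enforced give

$$f_s(x)\ge\min\{f_{s-e_i}(x),f_{s+e_i}(x)\}\ge\tau+\sigma,$$

so $f'(x)\ge0$. Hence at most $\kappa_0$ cuts enforce $f'\ge-1/2$, which is (2).

One such pass uses at most $(2m+1)^k\kappa_0$ cuts and yields $g\ge\tau+2^{-k}\mu\theta$. At most $\lceil6\cdot2^kkmR/\theta\rceil\le7\cdot2^kkmR/\theta$ passes are needed. □

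For $\pi\in\mathbb Z^p$, $\beta\in\mathbb Z$ and $0<\theta<1/2$, define the narrowed strip

$$T(\pi,\beta,\theta)=\{y\in\mathbb R^p\mid\beta+\theta<\pi\cdot y<\beta+1-\theta\}.$$

**Lemma 3.** *Let $h\ge0$ and $R\ge1$ be integers. If $\pi$ has at most $2^h$ nonzero entries and $M\|\pi\|_1\le R$, then*

$$\kappa(T(\pi,\beta,\theta))\le\big(2^{11}4^hR^4/\theta\big)^h.$$

*Proof.* For $h=0$ the set is empty or lies in the strip of a variable disjunction.

For $h\ge1$, divide the support of $\pi$ to write $\pi=\pi^1+\pi^2$, each part having at most $2^{h-1}$ nonzero entries. The range of $\pi^i\cdot y$ on $Q$ has integer endpoints and length at most $R$. Let $\mathcal J_i$ contain the interval $(\beta'+\theta/4,\ \beta'+1-\theta/4)$ for each integer $\beta'$ with $[\beta',\beta'+1]$ in this range.

If $y\in T(\pi,\beta,\theta)\cap Q$, then $\operatorname{dist}(\pi^i\cdot y,\mathbb Z)>\theta/2$ for some $i$. So Lemma 2 applies with $k=2$, $m=R$, and $\theta/4$ in place of $\theta$. The factor multiplying $\kappa_0$ is $56R^2(4R+2)^2/\theta\le2^{11}R^4/\theta$. By induction we may take $\kappa_0=(2^{11}4^{h}R^4/\theta)^{h-1}$. □

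### 3.2. Removing a convex set

Let $B$ be the Euclidean unit ball. We use two classical results.

John's theorem [14], applied in the affine hull, states that every nonempty compact convex $Y\subseteq\mathbb R^p$ satisfies

$$y^0+G_0^{1/2}B\subseteq Y\subseteq y^0+pG_0^{1/2}B$$

for some point $y^0$ and positive semidefinite matrix $G_0$.

Håstad's theorem [12] reads as follows after a linear change of variables. If $G$ is positive definite and $y^0+G^{1/2}B$ contains no integer point, then some nonzero $\pi\in\mathbb Z^p$ satisfies

$$(\pi^TG\pi)^{1/2}\le(6p^2+1)\operatorname{dist}(\pi\cdot y^0,\mathbb Z).$$

Let $\delta\in(0,1/2]$ be the distance on the right. Multiplying $\pi$ by $\lfloor1/(2\delta)\rfloor$, we obtain $\pi\in\mathbb Z^p$ with

$$\operatorname{dist}(\pi\cdot y^0,\mathbb Z)\ge1/4,\qquad(\pi^TG\pi)^{1/2}\le4p^2.\tag{3}$$

**Lemma 4.** *Let $0<\rho\le1$ and $\theta=\rho/(2^{12}p^5M)$. Let $X\subseteq Q$ be a nonempty compact convex set whose Euclidean distance from $\mathbb Z^p$ exceeds $\rho$. Then $X$ is covered by at most $(9p^3)^{2p+2}$ sets $T(\pi,\beta,\theta)$ with $\|\pi\|_2\le4p^2/\rho$.*

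*Proof.* Let $Y\subseteq X$ be nonempty, compact and convex. Take $y^0$ and $G_0$ from John's theorem, and let $G$ be $G_0$ plus $\rho^2$ times the identity. Comparing support functions gives $G^{1/2}B\subseteq G_0^{1/2}B+\rho B$. Hence $y^0+G^{1/2}B$ contains no integer point.

Choose $\pi$ as in (3). Then $\|\pi\|_2\le4p^2/\rho$, and $\pi\cdot y$ varies by at most $8p^3$ on $Y$. So $Y$ is covered by at most $9p^3$ strips $T(\pi,\beta,\theta)$ together with at most $9p^3$ nonempty sets

$$Y_\beta=\{y\in Y\mid|\pi\cdot y-\beta|\le\theta\},\qquad\beta\in\mathbb Z.$$

Start with $Y=X$ and repeat the construction on each $Y_\beta$. It suffices to show that no nonempty set occurs at depth greater than $2p$.

Put $r=\theta\rho/(4p^2)$, so that $r\|\pi\|_2\le\theta$. Suppose that $Y_\beta\ne\emptyset$. By (3), $\pi\cdot y$ varies by at least $1/4-\theta\ge1/8$ on $Y$. The body $Y+rB$ contains the two cones joining any section $\pi\cdot y=\text{const}$ to a minimizer and a maximizer of $\pi\cdot y$. Therefore its volume per unit of $\pi\cdot y$ is everywhere at most $8p\operatorname{vol}(Y+rB)$. Since $Y_\beta+rB$ lies in the slab $|\pi\cdot y-\beta|\le2\theta$, we get

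$$\operatorname{vol}(Y_\beta+rB)\le32p\theta\,\operatorname{vol}(Y+rB).$$

The set $X+rB$ lies in a ball of radius $pM$, and each $Y+rB$ contains a ball of radius $r$. A nonempty set at depth $d$ therefore gives

$$(32p\theta)^{-d}\le(pM/r)^p=(32p\theta)^{-2p}.$$

As $32p\theta<1$, it follows that $d\le2p$. □

**Theorem 1.** *For each $p$ there is a constant $C_p$ such that every feasible MILP satisfies*

$$N(\varepsilon)\le C_p\,(MH/\varepsilon)^{5\lceil\log_2p\rceil+3}\qquad\text{for }0<\varepsilon\le H.$$

*Proof.* Let $X=\{x_I\mid x\in K,\ c^Tx\le z^*-\varepsilon/2\}$. If $X$ is empty, no cuts are needed. The left side of (1) is at least $z^*$, and a point of $Q$ has a nearest integer point in $Q$. Hence the $\ell_1$-distance from $X$ to $\mathbb Z^p$ is at least $\varepsilon/(2H)$.

Apply Lemma 4 with $\rho=\varepsilon/(4pH)$, obtaining $k\le(9p^3)^{2p+2}$ strips $T(\pi^i,\beta_i,\theta)$. Put $R=\lceil4p^3M/\rho\rceil$, so that $M\|\pi^i\|_1\le R$. Now apply Lemma 2 with $m=1$, the intervals $(\beta_i+\theta/2,\ \beta_i+1-\theta/2)$, and $\theta/2$ in place of $\theta$. With $h=\lceil\log_2p\rceil$, Lemma 3 gives

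$$\kappa(X)\le14k\,6^k\,\frac R\theta\,\big(2^{12}4^hR^4/\theta\big)^h.$$

Both $R$ and $1/\theta$ are at most $MH/\varepsilon$ times a function of $p$. Thus $\kappa(X)\le C_p'(MH/\varepsilon)^{5h+2}$, where $C_p'$ depends only on $p$.

By (1), $c^Tx\ge z^*-pH/2$ on $K$. So the function $f(x)=(c^Tx-z^*+\varepsilon/2)/(pH/2)$ is at least $-1$ on $K$, and it is negative there only when $x_I\in X$. Let $t=\lceil\log_2(pH/\varepsilon)\rceil\le pH/\varepsilon$. Then $t\kappa(X)$ cuts enforce $f\ge-2^{-t}$, which implies $c^Tx\ge z^*-\varepsilon$. □

## 4. A cutting plane algorithm for high accuracy

When $\varepsilon$ is very small, the exponent of $1/\varepsilon$ matters most. We begin with an example on which every sequence of cuts is long. We then give an algorithm whose bound is linear in $1/\varepsilon$ and matches the example up to a factor $2^{O(p)}$.

### 4.1. A worst-case example

Let $p,M\ge2$, $H>0$ and $k=\lfloor M/2\rfloor$. With a single continuous variable $t$, consider

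$$\text{minimize } Ht\quad\text{subject to}\quad\Big|\sum_{j=1}^p(x_j-k)-\tfrac12\Big|\le t\le pM,\quad x\in Q\cap\mathbb Z^p.\tag{4}$$

Here $v(y)=H|\sum_j(y_j-k)-1/2|$, so $z^*=H/2$ and the constant in (1) is exactly $H$. For the analysis we scale the objective so that $H=1$. We also replace each $x_j-k$ by $x_j$, after which the box contains $[-k,k]^p$.

Fix $0<\varepsilon\le1/16$ and a sequence of $N$ cuts that enforces $t\ge1/2-\varepsilon$. Put

$$\eta=4\varepsilon,\qquad\Pi=\Big\{x\in\mathbb R^p\ \Big|\ \sum_jx_j=\eta\Big\},\qquad D=\Pi\cap[-k,k]^p.$$

We follow the lower boundary of the relaxations above $D$, writing $t=1/2+\eta w$.

By total unimodularity, each $x\in D$ is a convex combination of integer points of $[-k,k]^p$ with coordinate sum $0$ or $1$. So the points with $x\in D$ and $w=0$ satisfy every cut. Write the $i$-th cut in "$\ge$" form. If its coefficient of $t$ is positive, it reads $w\ge g_i(x)$ with $g_i$ affine and $g_i\le0$ on $D$. Otherwise it removes no point with $x\in D$ and $w\le0$, and we set $g_i=-1$.

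The lowest point of $S^i$ above $x\in D$ therefore has height $w_i(x)=\max\{-1,g_1(x),\dots,g_i(x)\}$. If $x\in D$ is outside the open strip of cut $i$, then $g_i(x)\le w_{i-1}(x)$.

Next we pass to functions on all of $\Pi$. Let $W_0(x)=\|x\|_\infty/k-1$. If $g_i\le W_0$ on $D$, replace $g_i$ by $-1$. Otherwise the convex set $\{x\in\Pi\mid g_i(x)>W_0(x)\}$ meets $D$ and contains no point with $\|x\|_\infty=k$, so it lies in $D$. Define $W_i=\max\{W_{i-1},g_i\}$ on $\Pi$. Then $W_i=\max\{W_0,w_i\}$ on $D$, and $W_i=W_0$ off $D$. These functions have the following properties.

1. Outside the open strip of cut $i$ we have $g_i\le W_{i-1}$.
2. We have $0\le W_i-W_0\le1$, and $W_i=W_0$ where $\|x\|_\infty\ge k$.
3. We have $|W_i(x)-W_i(x')|\le\|x-x'\|_\infty/k$. Indeed, on each line $W_i$ is convex and agrees with $W_0$ outside a bounded interval.
4. We have $W_N\ge-1/4$ on $D$.

Let $\Lambda=\{z\in\mathbb Z^p\mid\sum_jz_j=0\}$. For $r\in\Lambda$ write $\partial_rW(x)=W(x+r)+W(x-r)-2W(x)$. This is nonnegative when $W$ is convex.

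**Lemma 5.** *Let $z,r\in\Lambda$ with $r_j\ne0$, and let $q=z+\eta e_j$. Then*

$$W_i(q)-W_{i-1}(q)\le\eta\,\partial_rW_{i-1}(q).$$

*In particular, no cut raises the value at $q$ by more than $2\eta/k$.*

*Proof.* Assume that the left side is $\delta>0$ and, by symmetry, that $r_j\ge1$. Only the $j$-th coordinate of $q$ is fractional, so the strip of cut $i$ is $z_j<x_j<z_j+1$.

The convex function $\phi=W_{i-1}-g_i$ equals $-\delta$ at $q$. By property 1 it is nonnegative at $q+r$ and at $q-(\eta/r_j)r$. Convexity gives $\phi(q-r)\ge\delta(r_j/\eta-1)$. Hence $\partial_rW_{i-1}(q)=\partial_r\phi(q)\ge\delta/\eta$.

For the last claim take $r=e_j-e_{j'}$ with $j'\ne j$, and use property 3. □

For $z\in\Lambda$ let $u_i(z)=W_i(z+\eta e_1)-W_{i-1}(z+\eta e_1)$. A single cut can make $u_i(z)$ positive for many $z$. The next lemma will show that little is gained in this way. Call cut $i$ *flat at $z$* if $u_i(z+r)>0$ and $u_i(z-r)>0$ for some nonzero $r\in\Lambda$.

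**Lemma 6.** *For each $z\in\Lambda$, the sum of $u_i(z)$ over the cuts that are flat at $z$ is at most $8(N\sqrt\eta+1)\eta/k$.*

*Proof.* Let cut $i$ be flat at $z$ with direction $r$. The set where $g_i>W_{i-1}$ is convex, so $W_i=g_i$ on the segment joining the points $z+\eta e_1\pm r$. Thus $\partial_rW_i(z+\eta e_1)=0$.

Choose $j$ with $r_j\ne0$, and put $q=z+\eta e_j$. Property 3 gives $\partial_rW_i(q)\le4\eta/k$. Each later cut raises each of the values at $q\pm r$ by at most $2\eta/k$. Therefore $\partial_rW_{i+l}(q)\le4(l+1)\eta/k$ for $0\le l\le N-i$.

Let $b=\lfloor\eta^{-1/2}\rfloor$. By Lemma 5, the cuts with indices in $\{i+1,\dots,i+b\}$ raise the value at $q$ by a total of at most $2b(b+1)\eta^2/k\le4\eta/k$. By property 3, they raise the value at $z+\eta e_1$ by at most $6\eta/k$. Including cut $i$, the increase is at most $8\eta/k$.

Divide the sequence into at most $N\sqrt\eta+1$ blocks of at most $b+1$ consecutive cuts. Applying this estimate to the first cut in each block that is flat at $z$ proves the lemma. □

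**Lemma 7.** *We have $\sum_{i=1}^N\sum_{z\in\Lambda}u_i(z)^2\le2^pk^{p-3}\eta$.*

*Proof.* Write $\partial=\partial_r$ with $r=e_1-e_2$, and let $\langle\cdot,\cdot\rangle$ be the standard inner product for functions on $\Lambda$. Put $V_i(z)=W_i(z+\eta e_1)$ and $E_i=V_i-V_0$, so that $u_i=E_i-E_{i-1}$. The $E_i$ have finite support, and on such functions $\partial$ is symmetric and negative semidefinite. Lemma 5 and $\partial V_i\ge0$ give

$$\frac1\eta\langle u_i,u_i\rangle\le\langle u_i,\partial V_{i-1}+\partial V_i\rangle=2\langle u_i,\partial V_0\rangle+\langle E_i,\partial E_i\rangle-\langle E_{i-1},\partial E_{i-1}\rangle.$$

Summing over $i$ yields $\sum_i\langle u_i,u_i\rangle\le2\eta\langle E_N,\partial V_0\rangle$.

By property 2, $0\le E_N\le1$, and the support of $E_N$ lies on at most $(2k)^{p-2}$ lines $z+\mathbb Zr$. On each line the sum of $\partial V_0$ telescopes and is at most $2/k$. Hence $\langle E_N,\partial V_0\rangle\le2^{p-1}k^{p-3}$. □

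**Theorem 2.** *Let $p,M\ge2$ and $0<\varepsilon\le2^{-14}M^{-2p}H$. Then problem (4) satisfies*

$$N(\varepsilon)\ge2^{-11p}M^{p+1}H/\varepsilon.$$

*Proof.* We keep the normalization $H=1$ and show that $N\ge2^{-7p}k^{p+1}/\eta$. This suffices, because $k\ge M/3$, $\eta=4\varepsilon$ and $12\cdot384^p\le2^{11p}$. We may assume that $N\le k^{p+1}/\eta$.

For $\sigma\in\mathbb Z^{p-1}$ let $z(\sigma)=\sum_{j<p}\sigma_j(e_j-e_{j+1})$. Put $a=\lfloor k/8\rfloor$ and

$$Y=\{2z(\sigma)\mid\sigma\in\{0,\dots,a\}^{p-1}\}.$$

Then $|Y|=(a+1)^{p-1}\ge(k/8)^{p-1}$. The midpoints of pairs in $Y$ belong to $\Lambda$, and there are at most $(2a+1)^{p-1}\le2^{p-1}|Y|$ of them. For $z\in Y$ we have $\|z+\eta e_1\|_\infty\le k/2$, so $W_0(z+\eta e_1)\le-1/2$. Property 4 then gives $\sum_iu_i(z)\ge1/4$.

Let $\delta_i=\max_{z\in Y}u_i(z)$, attained at $z^i$. Suppose that $z\in Y\setminus\{z^i\}$ and $u_i(z)>0$. Then cut $i$ is flat at $(z+z^i)/2$. By concavity of $g_i-W_{i-1}$, the value of $u_i$ at this midpoint is at least $u_i(z)$. For fixed $i$, different $z$ give different midpoints. Lemma 6 therefore implies

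$$\frac{|Y|}4\le\sum_i\delta_i+2^{p+2}|Y|\,(N\sqrt\eta+1)\frac\eta k.$$

Since $N\le k^{p+1}/\eta$ and $\sqrt\eta\le2^{-6}(2k)^{-p}$, the last term is at most $2^{p+3}k^p\sqrt\eta\,|Y|\le|Y|/8$. Thus $\sum_i\delta_i\ge|Y|/8$. The Cauchy–Schwarz inequality and Lemma 7 now give

$$N\ge\frac{(\sum_i\delta_i)^2}{\sum_i\delta_i^2}\ge\frac{(k/8)^{2p-2}}{64\cdot2^pk^{p-3}\eta}=\frac{k^{p+1}}{2^{7p}\eta}.\qquad\square$$

The example also compares cutting with branching. Consider the points $z(\sigma)$ with $\sigma\in\{0,\dots,k\}^{p-1}$. A box that contains two of them contains their componentwise maximum, and hence a point with coordinate sum $1/2$. Its LP bound is then $0$. So a pure branch-and-bound tree on variable disjunctions needs at least $(M/2)^{p-1}$ leaves to prove any positive bound. By Theorem 1, for fixed $p$ the bound $H/4$ follows from $O(M^{5\lceil\log_2p\rceil+3})$ cuts.

### 4.2. The algorithm

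The algorithm takes parameters $\varepsilon\in(0,1]$ and $\gamma\in(0,\infty]$. It maintains a relaxation $S$, a lower bound $L\le\min_Sc^Tx$, and a number $U$. The number $U$ is the value of the best recorded solution, or $\bar U$ if there is none. A *phase* begins with gap $\Delta=U-L$. It either increases $L$ by a step $\lambda$ or decreases $U$ by at least $\Delta/4$.

Use the breakpoints $a_r=\lfloor r/2\rfloor$, $r=1,\dots,2M$, in Lemma 1. Then $0\le\psi\le M^2$ on $[0,M]$. Within a phase, define the tilted objectives

$$f_s(x)=c^Tx+\mu\sum_{j=1}^p\big(M^2-\ell_{s_j}(x_j)\big),\qquad\mu=\frac\lambda{pM^2},\quad s\in\{0,\dots,2M\}^p.$$

An index $s$ with all entries odd is called a *cell*, and we identify it with the closed unit cube centered at $s/2$. For $x\in K$ and a cell $s'$ containing $x_I$, Lemma 1(a) gives

$$c^Tx\le f_s(x)\ \text{ for all }s,\qquad f_{s'}(x)\le c^Tx+\lambda,\tag{5}$$

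$$f_{s'}(x)\le f_{2y}(x)-\mu\|x_I-y\|_1\quad\text{for all }y\in Q\cap\mathbb Z^p.\tag{6}$$

The pseudocode is in Fig. 1. There $[a]$ denotes the largest number $2^i\le a$ with $i\in\mathbb Z$. The operation `record(y)` stores a solution attaining $v(y)$ and sets $U:=v(y)$.

```
algorithm tilted disjunctive cuts (c, K, γ, ε)
{
    S := K;  U := Ū;
    let x̄ minimize c^T x over K;  L := c^T x̄;
    let y be an integer vector nearest to x̄_I;
    if (v(y) < U) record(y);

    while (U − L ≥ ε) {                          /* one phase */
        Δ := U − L;  λ := [min{γ/2, Δ/4}];  μ := λ/(pM²);
        while (min_S c^T x < L + λ) {
            let x̄ be a minimizer and s a cell containing x̄_I;
            raise(s, L + 2λ);
        }
        L := L + λ;
    }
    return the recorded solution, or "infeasible" if there is none;
}

procedure raise(s, τ)                            /* enforce f_s ≥ τ */
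{
    while (min_S f_s < τ) {
        let x̄ be a minimizer;  y := ⌊s/2⌋;
        if (v(y) ≤ U − Δ/4) {
            record(y);
            leave all calls and end the phase with L unchanged;
        }
        if (s has an odd entry) {
            let j be the first index with s_j odd;
            raise(s − e_j, τ);  raise(s + e_j, τ);
            if (min_S f_s < τ)  S := {x ∈ S | f_s(x) ≥ τ};   /* cut */
        } else {
            let s' be a cell containing x̄_I;
            raise(s', τ − μ·[‖x̄_I − y‖₁]);
        }
    }
}
```

**Fig. 1.** The cutting plane algorithm with tilted objectives

The analysis uses the fact that a phase works only on cells along the boundary of a convex set.

**Lemma 8.** *Let $X\subseteq\mathbb R^p$ be compact and convex. At most $p2^pM^{p-1}$ cells both meet $X$ and have a vertex outside $X$.*

*Proof.* Let $C$ be such a cell, with vertex $y\notin X$. Choose $\alpha$ with $\alpha\cdot y'<\alpha\cdot y$ for all $y'\in X$. Choose $\sigma\in\{-1,1\}^p$ with $\alpha\cdot\sigma=\|\alpha\|_1$. The function $\alpha\cdot y'$ varies by exactly $\|\alpha\|_1$ on $C$, so the cubes $C+\sigma,\ C+2\sigma,\dots$ all miss $X$. Thus $C$ is the last cell meeting $X$ in its chain of translates by $\sigma$. For each $\sigma$ there are $M^p-(M-1)^p\le pM^{p-1}$ chains. □

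**Lemma 9.** *Suppose that a phase begins with $c^Tx\ge L$ on $S$ and $0<\Delta\le pH/2$. Then the phase ends after adding at most*

$$b(\Delta)=17p^24^pM^{p+1}H/\Delta$$

*inequalities and solving $O(b(\Delta))$ linear programs. Each added inequality is a cut for the current $S$. It removes a vertex of $S$, and it removes only $\gamma$-optimal points.*

*Proof.* Consider the moment at which $f_s\ge\tau$ is added, and write $s_j=2\beta+1$. Both recursive calls have returned, so $f_{s-e_j}\ge\tau$ and $f_{s+e_j}\ge\tau$ on $S$. By Lemma 1(b), $f_s\ge f_{s-e_j}$ where $x_j\le\beta$, and $f_s\ge f_{s+e_j}$ where $x_j\ge\beta+1$. Hence the inequality is valid for $\mathcal P^j_\beta(S)$. It removes a vertex minimizing $f_s$. By (5), every point it removes has $c^Tx<\tau\le L+2\lambda\le L+\gamma$.

Call an invocation of `raise`$(s,\tau)$ *active* if $\min_Sf_s<\tau$ on entry. We bound the number of targets $\tau$ and of indices $s$ that occur in active calls.

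*Targets.* Suppose that the `else` branch is reached. Then $\min\{v(y),\bar U\}>L+3\Delta/4$, while $c^T\bar x<L+2\lambda\le L+\Delta/2$. By (1), $\|\bar x_I-y\|_1>\Delta/(4H)$. So the target is lowered by a positive integer multiple of $\mu\delta$, where $\delta=[\Delta/(4H)]>\Delta/(8H)$.

All targets therefore lie in $L+2\lambda-\mu\delta\,\mathbb Z_+$. An active call has $\tau>L$ by (5). The number of possible targets is at most

$$\lceil2\lambda/(\mu\delta)\rceil\le16pM^2H/\Delta+1\le17pM^2H/\Delta.$$

*Indices.* Let $X=\{x_I\mid x\in K,\ c^Tx\le L+2\lambda\}$. A call on a cell comes from the main program or from the `else` branch. By (5) and (6) it is active, and the cell contains the point $\bar x_I\in X$. Unless the call ends the phase at once, the vertex $y=\lfloor s/2\rfloor$ has $v(y)>L+2\lambda$, so $y\notin X$.

By Lemma 8 there are at most $p2^pM^{p-1}$ such cells. Every other index is reached from one of them by repeatedly changing the first odd entry by $\pm1$. Counting the cell itself, each cell yields $2^p-1$ indices with an odd entry and $2^p$ indices without one.

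*No repetitions.* No pair $(s,\tau)$ occurs in two active calls. After the first call returns, $f_s\ge\tau$ holds on $S$ for the rest of the phase. The second call also cannot be nested in the first. Indeed, each recursive step either lowers $\tau$, or keeps $\tau$ and reduces the number of odd entries.

Only active calls with an odd entry add an inequality, and each adds at most one. This gives the bound $b(\Delta)$. There are at most $2b(\Delta)+1$ active calls in all. A call with an odd entry passes through its loop at most once. Every other pass through a loop within the phase starts an active call or ends the phase. Hence the phase is finite and solves $O(b(\Delta))$ linear programs. □

**Theorem 3.** *Let $0<\varepsilon\le1$ and $0<\gamma\le\infty$. The algorithm returns an $\varepsilon$-optimal solution if MILP is feasible, and otherwise it reports infeasibility with $S=\emptyset$. Each cut removes a vertex of the current relaxation and removes only $\gamma$-optimal points. The number of cuts is at most*

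$$136\,p^24^pM^{p+1}H\left(\frac1\varepsilon+\frac1\gamma\ln\Big(1+\frac{pH}\gamma\Big)\right),\tag{7}$$

*where the second term is zero for $\gamma=\infty$. After initialization, the number of linear programs solved is at most an absolute constant times (7).*

*Proof.* The initial rounding has $\|\bar x_I-y\|_1\le p/2$, so (1) gives $U-L\le pH/2$. The gap never increases, and each phase preserves the validity of $c^Tx\ge L$ on $S$. Thus Lemma 9 applies to every phase. In particular, $F\subseteq S$ throughout.

Each phase reduces the gap by at least $\lambda>\min\{\gamma/4,\Delta/8\}$, so there are finitely many phases. We now sum $1/\Delta$ over them.

A phase with $\Delta\le2\gamma$ multiplies the gap by at most $7/8$. Since every phase has $\Delta\ge\varepsilon$, these phases contribute at most $8/\varepsilon$.

The gaps of the other phases lie in $(2\gamma,pH/2]$ and are at least $\gamma/4$ apart. For each of them,

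$$\frac1\Delta\le\frac4\gamma\int_{\Delta-\gamma/4}^\Delta\frac{d\xi}\xi.$$

So they contribute at most $(4/\gamma)\ln(1+pH/\gamma)$. Summing $b(\Delta)$ over all phases gives (7) and the bound on linear programs.

At termination $U-L<\varepsilon$. If a solution has been recorded, its value is $U$, and it is $\varepsilon$-optimal because $L\le\min_Sc^Tx$. Otherwise $U=\bar U$, and so $L>\max_Kc^Tx$. This forces $S=\emptyset$, and hence $F=\emptyset$. □

**Corollary 1.** *For $p,M\ge2$, let $N^*(p,M,\varepsilon)$ be the supremum of $N(\varepsilon)$ over feasible problems with $H=1$ and any number of continuous variables.*

*(a) If $0<\varepsilon\le2^{-14}M^{-2p}$, then*

$$2^{-11p}\,\frac{M^{p+1}}\varepsilon\le N^*(p,M,\varepsilon)\le136\,p^24^p\,\frac{M^{p+1}}\varepsilon.$$

*(b) Fix $p$ and $\alpha\ge0$ with $(1+\alpha)(5\lceil\log_2p\rceil+2)<p$. If $\varepsilon=M^{-\alpha}$, then $N^*(p,M,\varepsilon)=o(M^{p+1}/\varepsilon)$ as $M\to\infty$.*

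*Proof.* Part (a) combines Theorem 2 with Theorem 3 for $\gamma=\infty$. In part (b), Theorem 1 gives the exponent $(1+\alpha)(5\lceil\log_2p\rceil+3)$ for $M$, which is less than $p+1+\alpha$. □

The linear programs can be kept at a number of rows independent of $\varepsilon$. Within a phase, a new cut with index $s$ makes the earlier cuts with that index redundant. Between phases, $S$ may be reset to $\{x\in K\mid c^Tx\ge L\}$, which still contains $F$ and satisfies the hypothesis of Lemma 9. With these changes, at most $p4^pM^{p-1}+1$ rows beyond those of $K$ are present at any time.

## 5. Conclusions

We have strengthened the finite convergence theorem of Owen and Mehrotra to an explicit bound, using the same disjunctions and the same stopping test but a different rule for choosing cuts. For $p,M\ge2$ and $\varepsilon\le2^{-14}M^{-2p}H$, the worst-case number of cuts is $M^{p+1}H/\varepsilon$ up to a factor $2^{O(p)}$. The lower bound holds for every rule, including theirs. We have not obtained an upper bound for their rule.

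For large $p$ the behavior at moderate accuracy is different. With $\varepsilon=HM^{-\alpha}$ and $M\to\infty$, the order $M^{p+1}H/\varepsilon$ is correct when $\alpha>2p$. It is too large when $\alpha$ is below a constant multiple of $p/\log p$. The intermediate range remains open, as does the question whether the exponent in Theorem 1 must grow with $p$. That theorem is an existence result with a very large constant $C_p$, and we make no claim about the practical performance of either construction.

## References

1. Balas, E. (1979): Disjunctive programming. Ann. Discrete Math. **5**, 3–51
2. Balas, E., Ceria, S., Cornuéjols, G. (1993): A lift-and-project cutting plane algorithm for mixed 0-1 programs. Math. Program. **58**, 295–324
3. Basu, A., Conforti, M., Di Summa, M., Jiang, H. (2020): Complexity of branch-and-bound and cutting planes in mixed-integer optimization. arXiv:2003.05023
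4. Beame, P., Fleming, N., Impagliazzo, R., Kolokolova, A., Pankratov, D., Pitassi, T., Robere, R. (2018): Stabbing planes. In: Proc. 9th Innovations in Theoretical Computer Science Conference
5. Bhardwaj, A., Narayanan, V. (2026): Split cuts in fixed integer dimensions. arXiv:2611.02169
6. Bhardwaj, A., Narayanan, V. (2026): A polynomial bound on split rank. arXiv:2611.16231
7. Chen, B., Küçükyavuz, S., Sen, S. (2011): Finite disjunctive programming characterizations for general mixed-integer linear programs. Oper. Res. **59**, 202–210
8. Cook, W., Kannan, R., Schrijver, A. (1990): Chvátal closures for mixed integer programming problems. Math. Program. **47**, 155–174
9. Dash, S., Dobbs, N.B., Günlük, O., Nowicki, T.J., Świrszcz, G.M. (2014): Lattice-free sets, multi-branch split disjunctions, and mixed-integer programming. Math. Program. **145**, 483–508
10. Del Pia, A., Weismantel, R. (2012): On convergence in mixed integer programming. Math. Program. **135**, 397–412
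11. Florescu, L., Peres, Y., Rácz, M.Z. (2017): Optimal control for diffusions on graphs. arXiv:1703.09892
12. Håstad, J. (1988): Dual vectors and lower bounds for the nearest lattice point problem. Combinatorica **8**, 75–81
13. Jeroslow, R.G. (1974): Trivial integer programs unsolvable by branch-and-bound. Math. Program. **6**, 105–109
14. John, F. (1948): Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant on his 60th Birthday. Interscience, New York, 187–204
15. Jörg, M. (2007): k-Disjunctive cuts and a finite cutting plane algorithm for general mixed integer linear programs. arXiv:0707.3945
16. Lenstra, H.W., Jr. (1983): Integer programming with a fixed number of variables. Math. Oper. Res. **8**, 538–548
17. Owen, J.H., Mehrotra, S. (2001): A disjunctive cutting plane procedure for general mixed-integer linear programs. Math. Program. **89**, 437–448
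18. Paterson, M., Peres, Y., Thorup, M., Winkler, P., Zwick, U. (2009): Maximum overhang. Amer. Math. Monthly **116**, 763–787
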